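# Prediction and Control Without Knowing Whether the Environment Reacts

Claude

*Autonomous unpublished manuscript*

**Abstract**

There are two standards for an experts algorithm. If the environment ignores the agent, the algorithm should have small regret against every fixed sequence of states. If the environment reacts, it should earn the long-run value of the best expert, in the sense of de Farias and Megiddo. The two standards can call for opposite actions, and the agent may not know which one applies.

We show that both can be met at square-root rates. Given any prediction algorithm and $r$ experts, one method loses at most $\tilde O(\sqrt{rT})$ to that algorithm against every fixed sequence of length $T$. In every environment, it also comes within $\tilde O(c\sqrt{rT})$ of the total value of any expert that recovers from arbitrary histories at expected cost at most $c$, where $c\ge1$. The method does not know $c$, and the environment may have unbounded memory. We determine the tradeoff between the two guarantees up to logarithmic factors. Square-root rates in both settings remain possible when the agent observes only its own rewards. They become impossible if the value is replaced by the time-varying benchmark of policy regret: regret $O(\sqrt T)$ on fixed sequences then forces policy regret $\Omega(T^{3/4})$.

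**Keywords:** Experts algorithms, reactive environments, regret minimization, policy regret, aspiration levels.

## 1. Introduction

A firm that bids in a market every day may be too small to move prices. Its task is then to predict them, however erratically they behave. It may instead be large enough for its competitors to respond, and then its task is to find a policy that draws a good response. The firm is not told which situation it is in. Since a response may take a long time to appear, no fixed amount of experimentation settles the matter.

De Farias and Megiddo (2006) drew this distinction between prediction and control for experts algorithms. They observed that regret minimization, which compares experts on the observed sequence of states, can be badly misleading in a reactive environment. They defined the *value* of an expert as the average reward it can secure after any history, and gave a method that attains the best value. Their method has no regret guarantee against arbitrary fixed sequences, and they presented it as a departure from regret minimization. We ask whether the departure is necessary.

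**The Prisoner's Dilemma.** Against any fixed sequence of moves in the repeated Prisoner's Dilemma, an algorithm with regret $\tilde O(\sqrt T)$ must defect in all but $\tilde O(\sqrt T)$ of the $T$ stages. Against Tit-for-Tat it should nearly always cooperate. An algorithm whose mixed action depends only on the opponent's past moves cannot do both, because its regret bound extends to reactive opponents (Cesa-Bianchi and Lugosi, 2006, Section 4.1). An algorithm that does both must use its own randomness to tell a reaction from a coincidence, and it has few stages in which to do so.

In this paper we show that the two kinds of guarantee can be combined, and we find the price of combining them.

- Any algorithm that observes the states can be modified so that it loses at most $B$ against every fixed sequence and attains the best value in every environment. For an expert with recovery cost $c\geq 1$, the shortfall from its value is $\tilde O(crT/B+B)$ (Theorem 4). The term $crT/B$ is necessary (Theorem 7). We obtain the corresponding tradeoff for every slower polynomial rate of recovery.
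- An agent that sees only its own rewards can have regret $\tilde O(r\sqrt T)$ in the adversarial bandit problem and, with the same algorithm, shortfall $\tilde O(cr\sqrt T)$ in reactive environments (Theorem 6).
- No such result holds for policy regret, even with full observation and recovery cost one (Theorem 8).

To our knowledge, the best previous way to obtain both guarantees is to run an adversarial bandit algorithm (Auer et al., 2002) on blocks of stages, as in Poland and Hutter (2005) and Arora et al. (2012). This gives order $T^{2/3}$ in both settings. Combining it with the biased prior of Lattimore (2015) gives $\sqrt T$ on fixed sequences and $T^{3/4}$ in reactive environments. Azar et al. (2013) obtain $\tilde O(\sqrt T)$ for policies in a Markov decision process, with no guarantee for arbitrary sequences. Even-Dar et al. (2008) and Daniely and Mansour (2019) protect a favored strategy while competing with others, but they compare strategies on a common sequence. Arora et al. (2018) show that ordinary regret and policy regret can conflict within one reactive environment. We require small ordinary regret only when the environment does not react.

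Our main borrowed tool is the *comparison probing* rule of Cesa-Bianchi et al. (2026), designed for two actions with switching costs and a fixed sequence of losses. In our setting, the second action is a promised level of reward. The level is unknown, and it has to be delivered by experts whose guarantees hold only in expectation. We find the level with a polylogarithmic number of revisions, and we prove that a good expert delivers it despite interruptions. For bandit feedback we build a chain of probing rules that sample at adaptive rates.

Section 2 describes the method, and Section 3 relates it to the value of an expert. Section 4 treats observed states, and Section 5 treats bandit feedback. Section 6 gives the lower bounds. Proofs are in the appendices.

## 2. The Aspiration-Level Method

At each stage $t=1,\dots,T$ the agent chooses an action $a_t$, and the environment simultaneously chooses a state $b_t$. The agent receives $X_t=R(a_t,b_t)\in[0,1]$. An *environment* maps each history $h_t=(a_1,b_1,\dots,a_{t-1},b_{t-1})$ to a distribution over states. It is *non-reactive* if it plays a fixed sequence. Each of the experts $1,\dots,r$ maps histories to distributions over actions. Throughout,
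$$\ell=1+\lceil\log_2T\rceil ,$$
and $\tilde O$ hides powers of $\ell$.

The method has a parameter $L$, with $2\le L\le T$. Like satisficing rules in repeated games (Karandikar et al., 1998), it maintains an *aspiration level* $\alpha\in[0,1]$. The experts take turns trying to deliver this level. A subroutine, called the *challenger*, may interrupt them and choose the actions itself.

The stages are divided into *epochs* $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$. Each epoch is divided into *rounds*, within which the level is constant. The level at stage $t$ is denoted by $\alpha_t$.

**The Aspiration-Level Experts method (ALE):**

1. At the start of an epoch, let $\bar\alpha$ be the average of $\alpha_t$ over all earlier stages ($\bar\alpha=1$ in the first epoch). Set $i=0$.
2. Start a round with $\alpha=\max(0,\bar\alpha-\delta_i)$, where $\delta_0=0$ and $\delta_i=2^i/L$ for $i\ge1$. Set the deficit $D_e$ of every expert to zero, make expert 1 the *candidate*, and restart the challenger.
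3. At each stage the challenger either takes the stage or passes. If it passes, the stage is a *trial*: follow the candidate $e$ and add $\alpha-X_t$ to $D_e$. If now $D_e\ge2L\ell$, dismiss $e$ and make $e+1$ the candidate.
4. If the epoch has ended, go to step 1. Otherwise, if expert $r$ has been dismissed, increment $i$ and go to step 2. Otherwise repeat step 3.

No expert is dismissed when $\alpha=0$. Hence an epoch has at most $\ell$ rounds, and there are at most $\ell^2$ rounds in all.

A challenger is *patient* if, within a round, given everything up to the end of a trial, it takes the next stage with probability at most $1/(2L)$. Both of our challengers are built from the following rule, which acts on a sequence of steps.

**Probing.** Before each step at which no run is in progress, draw an independent integer *grant* $g\ge0$. If $g\ge1$, start a *run* with an account equal to $g$. At each step of a run, observe a *gain* and add it to the account. The run ends as soon as the account is zero or negative.

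This is the rule of Cesa-Bianchi et al. (2026), with a random initial account added.

## 3. The Value of an Expert

**Definition 1** *Let $0<\tau\le1$. Expert $e$ secures $(\mu,c,\tau)$ if, after every history and for every $n\geq 1$, following $e$ for $n$ stages yields an expected total reward of at least $n\mu-cn^{1-\tau}$.*

The $\tau$-value $\mu_e^\tau$ of de Farias and Megiddo (2006) is the supremum of the numbers $\mu$ that are secured with some $c$. When $\tau=1$, the constant $c$ bounds the expected cost of recovering from past mistakes.

It is convenient to use a quantity that is defined in every environment. Let $N$ be an independent geometric random variable on $\{1,2,\dots\}$ with mean $L$. Put
$$w_e(L)=\inf_h\ \frac1L\,\mathrm E\big[\text{total reward from following $e$ for $N$ stages after $h$}\big],\qquad w(L)=\max_e w_e(L).$$
By Jensen's inequality, $\mathrm E N^{1-\tau}\le L^{1-\tau}$. So if some expert secures $(\mu,c,\tau)$, then
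$$w(L)\ge\mu-cL^{-\tau}.\tag{1}$$

The next theorem says that the trials deliver the aspiration levels, and that the levels are high enough on average.

**Theorem 2** *In every environment, ALE with a patient challenger satisfies the following.*

*(i) For all $t\le T$, the sum of $\alpha_s-X_s$ over the trials $s\le t$ is at most $3rL\ell^3$.*

*(ii) With probability at least $1-\ell^2/T$, we have $\sum_{s\le t}\alpha_s\ge t\,(w(L)-2/L)$ for all $t\le T$.*

An individual level may lie far below $w(L)$. The surplus from earlier stages pays for it. This allows the decrements $\delta_i$ to double, which keeps the number of rounds small.

## 4. Performance Bounds Based on Observed States

Let a further strategy, the *baseline*, be given. Its rewards may vary arbitrarily over time.

**Definition 3** *Let $y_1,\dots,y_T\in[0,1]$ be fixed, and let $d\ge0$ be an integer. A strategy tracks $y$ with recovery cost $d$ if, whenever it is followed throughout an interval $I$ of stages, after any history, $\sum_{t\in I}X_t\ge\sum_{t\in I}y_t-d$ with probability one.*

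The main case is $d=0$. Take any algorithm, draw its random numbers in advance, and run it on the observed states as if its recommendations had always been played. In a non-reactive environment, this strategy tracks with cost zero the rewards that the algorithm would have earned alone. Positive costs arise in reactive environments. For instance, if $b_t$ is a function of $t$ and of the last $d$ actions, then any fixed sequence of actions tracks its own rewards with cost $d$.

**The baseline challenger.** Apply the probing rule to the stages of the round, with grants $g\le T$ such that
$$\Pr(g\ge m)=\frac1{2Lm}\qquad(m=1,\dots,T).$$
During a run, take the stage, follow the baseline, and record the gain $X_t-\alpha+\epsilon$, where $\epsilon=2\ell/L$. Outside runs, pass.

This challenger is patient. The occasional large grants deal with the unknown cost $d$, and the margin $\epsilon$ pays for the grants.

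**Theorem 4** *Let $2\ell\le L\le T$. For every baseline, ALE with the baseline challenger satisfies the following.*

*(i) If the baseline tracks $y$ with recovery cost $d$, then for all $t\le T$,*
$$\mathrm E\sum_{s\le t}(y_s-X_s)\le(3r+4d+4)L\ell^3+\frac{dT}{2L}.$$
*In particular, ALE loses at most $7rL\ell^3$ in expectation to the given algorithm in every non-reactive environment.*

*(ii) In every environment,*
$$\mathrm E\max_{0\le t\le T}\Big(t\,w(L)-\sum_{s\le t}X_s\Big)\le4rL\ell^3+\frac{5\ell T}{L}.$$

Write $B=7rL\ell^3$ for the loss allowed on fixed sequences. By (1), whenever some expert secures $(\mu,c,\tau)$ with $c\ge1$,
$$T\mu-\mathrm E\sum_{t\le T}X_t\le\tilde O\Big(cT\,(r/B)^\tau+B\Big).\tag{2}$$
This holds for all $\mu$, $c$ and $\tau$ at once, and nothing is assumed about the other experts.

For $\tau=1$, the choice $L=\sqrt{T/r}$ gives the bounds stated in the abstract. For fixed $r$, the choice $L=\sqrt T/\ell^4$ gives $B=o(\sqrt T)$. It therefore preserves even the leading constant of a square-root regret bound, while (2) remains $\tilde O(c\sqrt T)$.

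The horizon need not be known.

**Corollary 5** *Fix $\beta\in(0,1)$. Run ALE on consecutive periods of lengths $T=2,4,8,\dots$ with $L=T^\beta$, without restarting the baseline. In the finitely many periods with $T^\beta<2\ell$, follow the baseline. In every non-reactive environment, the expected loss to the given algorithm after $t$ stages is $O(rt^\beta\log^3t)$. In every environment and for every $\tau$,*
$$\Pr\Big(\liminf_{t\to\infty}\frac1t\sum_{s\le t}X_s\ge\max_e\mu_e^\tau\Big)=1 .$$

**Example 1 (The Prisoner's Dilemma again)** *Let the experts be "always cooperate" and "always defect", let the baseline be exponential weights, and let $L=\sqrt T$. Against every fixed sequence, ALE has regret $\tilde O(\sqrt T)$. Against Tit-for-Tat, the first expert secures $(\mu,1,1)$, where $\mu$ is the reward for mutual cooperation. Hence ALE earns at least $T\mu-\tilde O(\sqrt T)$. The same holds against every opponent who, after any history, answers steady cooperation with a bounded expected number of defections.*

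## 5. Performance Bounds Based on Rewards Alone

Suppose now that the agent observes only $X_t$. Let $x_t(e)$ be the reward of the action drawn by expert $e$ at stage $t$. In any environment, we may regard the vector $x_t$ as determined before the agent's random choices at that stage. The non-reactive case is now the adversarial bandit problem, in which the whole table $(x_t(e))$ is fixed in advance.

Theorem 4 does not apply, since a bandit algorithm cannot be simulated while it is not being followed. Using long phases throughout does not work either: with bandit feedback, regret and the number of switches cannot both be of order $\sqrt T$ (Dekel et al., 2014). The challenger below switches freely in the stages it takes, but it seldom interrupts a sequence of trials.

**The bandit challenger.** Let $K=2rL$. There is one *monitor* for each expert. Each stage is offered to monitors $1,2,\dots,r$ in turn, until it reaches a monitor with a run in progress. That monitor takes the stage. If there is none, the challenger passes.

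In each round, monitor $j$ goes through *levels* $k=1,2,\dots$. It starts level $k$ with sampling rate $\gamma=2^{-k}$, a counter $\Lambda=0$, and a fresh probing rule. It also starts a fresh copy of the bandit algorithm Exp3-IX (Lemma 11), with uniform prior and $\eta=1/K$. It then proceeds as follows.

1. It *marks* each stage offered to it independently with probability $\gamma$. Let $\xi_t$ be the indicator of the mark.
2. The marked stages are the steps of its probing rule. The grant is 1 with probability $1/K$ and 0 otherwise. The grant for a step is drawn in advance, at the start of the level or just after the preceding marked stage, and a run counts as in progress from that moment.
3. When it takes a marked stage, it follows expert $j$ and records the gain $X_t-\alpha$. When it takes an unmarked stage, it makes one call to its copy of Exp3-IX.
4. After each stage that it takes, it adds $X_t(1-\xi_t/\gamma)$ to $\Lambda$. If now $\Lambda\ge6K\ell/\gamma$, it moves to the next level.

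After a trial, some monitor starts a run with probability at most $r/K=1/(2L)$. So this challenger is patient.

The counter $\Lambda$ estimates the monitor's lead over expert $j$. A large lead means that sampling $j$ is costly. The monitor then halves the rate, and the lead pays for the loss of precision. Negative regret is used in a similar way by Agarwal et al. (2017) and by Qian and Wei (2026).

**Theorem 6** *Let $\max(2,\sqrt T/r)\le L\le T$. ALE with the bandit challenger satisfies the following, where $C$ is an absolute constant.*

*(i) For every fixed table and every expert $e$, $\ \mathrm E\sum_{t\le T}(x_t(e)-X_t)\le Cr^2L\ell^4$.*

*(ii) In every environment, $\ T\,w(L)-\mathrm E\sum_{t\le T}X_t\le Cr^2L\ell^4$.*

With the smallest allowed $L$, the regret on fixed tables is $\tilde O(r\sqrt T)$. If an expert secures $(\mu,c,1)$ with $c\ge1$, the shortfall from $T\mu$ is $\tilde O(cr\sqrt T)$. The exponent of $T$ cannot be improved in either bound, even for independent rewards (Auer et al., 2002). We do not know whether the factor $r$ can be reduced to $\sqrt r$.

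## 6. Lower Bounds

In this section the actions are $1,\dots,r$ with $r\ge2$, and expert $e$ always plays $e$. A state is a vector $b\in[0,1]^r$, the reward is $R(a,b)=b(a)$, and the agent observes the states. An algorithm is *$B$-safe* if, against every fixed sequence of length $T$, its expected loss to action 1 is at most $B$. Every algorithm with regret at most $B$ is $B$-safe.

### 6.1 The Price of Attaining the Value

**Theorem 7** *Let $B\ge r$ and $L_0=64B/(r-1)$. Suppose that $4c\le L_0^\tau$ and $L_0^{1+\tau}\le2cT$. For every $B$-safe algorithm there is an environment in which some expert secures $(\mu,c,\tau)$ and*
$$T\mu-\mathrm E\sum_{t\le T}X_t\ge\frac{cT}{4L_0^\tau}=\Omega\big(cT(r/B)^\tau\big).$$

Thus (2) is optimal up to logarithmic factors in the range where its first term dominates. The proof uses safety on a single constant sequence. Protecting an arbitrary algorithm on all sequences therefore costs essentially no more than protecting one action on one sequence.

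### 6.2 Time-Varying Benchmarks

Theorem 4 competes with one time-varying benchmark and $r$ constant ones. One might hope to let all of them vary. Call a deterministic environment *forgiving* if each expert $e$ tracks, with recovery cost 1, the sequence $y^e$ that it would earn if followed from the first stage. The *policy regret* is $\max_e\sum_ty^e_t-\mathrm E\sum_tX_t$.

**Theorem 8** *(i) Let $B\ge r$ and $m=\lceil32\sqrt{B/(r-1)}\rceil$, and suppose that $m^3\le T$. Every $B$-safe algorithm has policy regret at least $T/(25m)=\Omega(T\sqrt{r/B})$ in some forgiving environment.*

*(ii) If $\max(r,48)\le B\le T$, some $B$-safe algorithm has policy regret $O(B+\ell T\sqrt{r/B})$ in every forgiving environment.*

For two experts and $B$ of order $\sqrt T$, the optimal policy regret is therefore $\tilde\Theta(T^{3/4})$, whereas the value is attained within $\tilde O(\sqrt T)$. Part (ii) combines the known techniques mentioned in the introduction. It is included to show that part (i) is tight.

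## Appendix A. Proof of Results for Observed States

### A.1 Preliminary Analysis

The first lemma shows that an expert is unlikely to be dismissed at a level below its value. The hypothesis is only a one-sided bound on expectations, so the rewards themselves need not form a submartingale. We correct the usual exponential process by a term linear in the continuation value, in the manner of a perturbed test function (Kushner, 1984).

**Lemma 9** *Suppose that the challenger is patient and that expert $e$ becomes the candidate in a round with $\alpha\le w_e(L)-1/(2L)$. Given the past, the probability that $e$ is dismissed in this round is at most $1/T$.*

**Proof** Write $w=w_e(L)$ and $\theta=1/(2L)$. For a history $h$, let
$$V(h)=\sum_{n\ge1}(1-2\theta)^{n-1}\,\mathrm E\big[X^{(n)}-w\big],$$
where $X^{(n)}$ is the $n$th reward from following $e$ after $h$. The definition of $w$ gives $0\le V\le L$. If $e$ is followed at stage $t$, then
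$$V(h_t)=\mathrm E\big[X_t-w+(1-2\theta)V(h_{t+1})\big],\tag{3}$$
where the expectation is over the play of that stage.

Consider the process in which the round goes on and $e$ is never dismissed. It suffices to bound the probability that the deficit ever reaches $2L\ell$ in this process. Let $I_t$ indicate that stage $t$ is a trial, and let $D(t)$ be the deficit before stage $t$. Let $\mathcal F_t$ contain everything that precedes the play of stage $t$, including $I_t$. Define
$$M_t=e^{\theta D(t)}\big(1-\theta I_tV(h_t)\big).$$
Then $M_t\ge e^{\theta D(t)}/2$, and the initial value of $M$ is at most 1.

We claim that $M$ is a supermartingale. If $I_t=0$, then $M_{t+1}\le e^{\theta D(t)}=M_t$. Suppose that $I_t=1$. By patience, $I_{t+1}=1$ with probability at least $1-\theta$, whatever happens at stage $t$. Since $|X_t-\alpha|\le1$,
$$1-\theta\le e^{\theta(\alpha-X_t)}\le1+\theta(\alpha-X_t)+\theta^2 .$$
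Using $V\ge0$, $(1-\theta)^2\ge1-2\theta$ and (3), we obtain
$$\begin{aligned}
e^{-\theta D(t)}\,\mathrm E[M_{t+1}\mid\mathcal F_t]
&\le\mathrm E\big[1+\theta(\alpha-X_t)+\theta^2-\theta(1-2\theta)V(h_{t+1})\mid\mathcal F_t\big]\\
&=1-\theta V(h_t)-\theta(w-\alpha-\theta)\\
&\le1-\theta V(h_t).
\end{aligned}$$
This proves the claim.

If $D(t)\ge2L\ell$, then $M_t\ge e^\ell/2$. By the maximal inequality for nonnegative supermartingales, this happens with probability at most $2e^{-\ell}\le1/T$. □

The second lemma bounds what the probing rule misses outside its runs. Counting terminal steps is the idea of Cesa-Bianchi et al. (2026). We need a version that allows recovery costs and holds for all end points at once.

**Lemma 10** *Let $z_1,\dots,z_n\le2$ be fixed numbers, with $n\le T$. Apply the probing rule to $n$ steps, with observed gains $z_i'\ge-1$. Suppose that $\sum_{i\in I}z'_i\ge\sum_{i\in I}z_i-d$ for every interval $I$ contained in a run, and that $\Pr(g\ge d+1)\ge p$. Then:*

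*(i) Every initial segment of a run with grant $g$ has total gain at least $-(g+1)$.*

*(ii) There is a random variable $N\ge0$ with $\mathrm EN\le\ell/p$ such that, for all $u\le n$,*
$$\sum_{i\le u}z_i-\sum_{i\le u,\ i\text{ in a run}}z'_i\ \le\ 2N+\sum_{\text{runs begun by step }u}(g+1+d).$$

**Proof** The account is positive before each step of a run, and it falls by at most 1 in a step. This proves (i), using only $z'_i\ge-1$.

For (ii), fix $u$. Let $S_i=z_1+\dots+z_i$ and $m_i=\min_{i\le v\le u}S_v$, so that $m_0\le0$ and $m_u=S_u$. Call a step $i\le u$ *terminal* if $m_{i-1}=S_{i-1}$. At a terminal step, $m_i-m_{i-1}\le z_i\le2$. At any other step, $m_i=m_{i-1}$. Let $N_u$ be the number of terminal steps outside runs.

Consider a run, truncated at $u$, that occupies steps $s,\dots,t$ and has grant $g$ and total gain $G$. We claim that
$$m_t-m_{s-1}\le G+g+1+d.\tag{4}$$
If the run has no terminal step, the left side is zero, and (i) applies. Otherwise let $i$ be its first terminal step. Then $m_{s-1}=S_{i-1}$, and
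$$m_t-m_{s-1}\le S_t-S_{i-1}\le\sum_{v=i}^tz'_v+d\le G+g+d .$$
The last inequality holds because the account before step $i$ is positive. This proves (4). Summing the increments of $m$ gives the inequality in (ii), with $N_u$ in place of $N$.

The terminal steps form a fixed set. Suppose that a grant $g\ge d+1$ is drawn at one of them. The account then stays at least 1 through step $u$, so no further step contributes to $N_u$. Hence $N_u\ge k$ requires that at least $k$ grants are drawn at terminal steps, and that the first $k$ of them are at most $d$. It follows that $\Pr(N_u\ge k)\le e^{-pk}$. For $N=\max_uN_u$,
$$\mathrm EN\le\int_0^\infty\min(1,Te^{-px})\,dx=\frac{1+\ln T}p\le\frac\ell p .$$
□

### A.2 Proof of Theorem 2

A deficit never exceeds $2L\ell+1\le3L\ell$. There are $r$ experts and at most $\ell^2$ rounds. This proves (i).

For (ii), let $\omega=w(L)-1/(2L)$. Call a round *failed* if all experts are dismissed in it. Apply Lemma 9 to an expert with $w_e(L)=w(L)$. With probability at least $1-\ell^2/T$, every failed round has $\alpha>\omega$. On this event we show, by induction on the epochs, that the running average of the levels is always at least $\omega-1/L$.

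The claim holds at stage 1. Consider an epoch that begins at stage $n+1$, and a stage $t\le2n$ in its round $i$. All levels in stages $n+1,\dots,t$ are at least $\bar\alpha-\delta_i$. Therefore
$$\frac1t\sum_{s\le t}\alpha_s\ge\bar\alpha-\frac{\delta_i}2 .$$

- If $i=0$, the right side is $\bar\alpha$, and the induction hypothesis applies.
- If $i=1$, round 0 failed. Hence $\bar\alpha>\omega$, and the right side exceeds $\omega-1/L$.
- If $i\ge2$, round $i-1$ failed. Its level was positive, so it equals $\bar\alpha-\delta_{i-1}=\bar\alpha-\delta_i/2$, and it exceeds $\omega$.

Finally, $\omega-1/L\ge w(L)-2/L$. □

### A.3 Proof of Theorem 4

Fix $t\le T$. Among the first $t$ stages, let $F$ be the number at which a grant is drawn, and let $Q$ be the number of trials. Then
$$\mathrm EQ=\Big(1-\frac1{2L}\Big)\mathrm EF\ge\frac{\mathrm EF}2 .$$
Also $\mathrm Eg\le\ell/(2L)$ and $\Pr(g\ge1)=1/(2L)$. Each grant is independent of the past, so
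$$\mathrm E\sum_{\text{runs}}(g+1)\le\frac\ell L\,\mathrm EF\le\min\Big(\epsilon\,\mathrm EQ,\ \frac{\ell T}L\Big),\qquad\mathrm E[\text{number of runs}]\le\frac T{2L}.\tag{5}$$

(i) We may assume $d<T$, since the bound is trivial otherwise. Put $z_s=y_s-\alpha_s+\epsilon$ and $z'_s=X_s-\alpha_s+\epsilon$. Since $0\le\epsilon\le1$, we have $z_s\le2$ and $z'_s\ge-1$. With all sums restricted to $s\le t$,
$$\sum_s(y_s-X_s)=\Big(\sum_sz_s-\sum_{s\text{ in a run}}z'_s\Big)+\sum_{\text{trials}}(\alpha_s-X_s)-\epsilon Q.\tag{6}$$

Condition on the past at the start of a round. Its level is then fixed, and so are the numbers $y_s-\alpha+\epsilon$. Apply Lemma 10, with $p=1/(2L(d+1))$, to the process in which this round lasts until stage $T$. That process agrees with the actual one until the round ends. Since the lemma holds for all $u$ at once, we may take $u$ to be the last stage of the actual round, truncated at $t$.

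Sum over the at most $\ell^2$ rounds and use (5). The first term of (6) has expectation at most
$$4(d+1)L\ell^3+\epsilon\,\mathrm EQ+\frac{dT}{2L}.$$
The second term is at most $3rL\ell^3$ by Theorem 2(i). The terms in $Q$ cancel, and (i) follows.

(ii) Theorem 2(ii) and $\alpha_s\ge0$ give
$$\mathrm E\max_t\Big(t\,w(L)-\sum_{s\le t}\alpha_s\Big)\le\frac{2T}L+\ell^2 .$$
Theorem 2(i) and Lemma 10(i) give
$$\max_t\sum_{s\le t}(\alpha_s-X_s)\le3rL\ell^3+\epsilon T+\sum_{\text{runs}}(g+1).$$
By (5) with $t=T$, the right side has expectation at most $3rL\ell^3+3\ell T/L$. Adding the two bounds proves (ii). □

### A.4 Proof of Corollary 5

Apply Theorem 4 to each period, conditionally on the past. This is legitimate because $w_e(L)$ is an infimum over all histories. The first claim follows by summing part (i) over the periods.

For the second claim, let $\rho_i\ge0$ be the maximum in part (ii) for the period of length $2^i$. Then $\sum_i2^{-i}\,\mathrm E\rho_i<\infty$, so $2^{-i}\rho_i\to0$ almost surely. Consequently, the sum of the $\rho_i$ over the periods begun by stage $t$ is almost surely $o(t)$. By (1), $\liminf_{L\to\infty}w(L)\ge\max_e\mu_e^\tau$. The claim follows. □

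## Appendix B. Proof of Results for Rewards Alone

### B.1 Preliminary Analysis

Exp3-IX is due to Kocák et al. (2014) and Neu (2015). We include the standard argument, since we need a prior and a random number of calls.

The algorithm has a prior $\pi$ on the $r$ experts and a rate $\eta>0$. At call $i$ it follows an expert $e_i$ drawn from $p_i$, where
$$p_i(e)\propto\pi(e)\exp\Big(-\eta\sum_{s<i}\hat u_s(e)\Big),\qquad\hat u_i(e)=\frac{u_i(e)\,\mathbf 1\{e_i=e\}}{p_i(e)+\eta},\qquad u_i(e)=1-x_i(e).$$

**Lemma 11** *Suppose that the number $n$ of calls is bounded, and that both $x_i\in[0,1]^r$ and the decision to make call $i$ are determined before $e_i$ is drawn. Let $\mathrm{Reg}(e)=\sum_{i\le n}(x_i(e)-x_i(e_i))$. Then*
$$\mathrm E\,\mathrm{Reg}(e)\le\frac{\ln(1/\pi(e))}\eta+\frac32\eta r\,\mathrm En .$$
*The same bound, increased by $1/\eta$, holds for the positive part $\mathrm{Reg}(e)^+$.*

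**Proof** The usual inequality for exponential weights with nonnegative losses is
$$\sum_i\langle p_i,\hat u_i\rangle\le\sum_i\hat u_i(e)+\frac{\ln(1/\pi(e))}\eta+\frac\eta2\sum_i\langle p_i,\hat u_i^2\rangle .$$
We have $\langle p_i,\hat u_i^2\rangle\le\sum_f\hat u_i(f)$ and $u_i(e_i)=\langle p_i,\hat u_i\rangle+\eta\sum_f\hat u_i(f)$. With $Y=\sum_i(\hat u_i(e)-u_i(e))$, it follows that
$$\mathrm{Reg}(e)\le\frac{\ln(1/\pi(e))}\eta+\frac{3\eta}2\sum_i\sum_f\hat u_i(f)+Y .$$
Each $\hat u_i(f)$ has conditional mean at most $u_i(f)\le1$. This gives the first bound.

Let $v=\eta u_i(e)\mathbf 1\{e_i=e\}/p_i(e)$. Then $\eta\hat u_i(e)\le v/(1+v)\le\ln(1+v)$. So $\exp(\eta\hat u_i(e))$ has conditional mean at most $1+\eta u_i(e)$. Hence $\mathrm E\exp(\eta Y)\le1$, which implies $\mathrm EY^+\le1/\eta$. □

### B.2 Proof of Theorem 6

We may assume $r\le T$. The hypothesis on $L$ gives $K\ge2\sqrt T$. Since $\Lambda\le T$, a level $k\ge2$ is reached only if $6K\ell\,2^{k-1}\le T$. Therefore a monitor has at most $\ell$ levels in a round, and always $1/\gamma\le K$.

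**One level.** Fix a round, a monitor $j$ and a level $k$. Condition on the past just before the first grant of this level. Let $O$ be the set of stages offered to $j$ during the level, and let $A\subseteq O$ be those it takes. Let $\kappa$ be the number of runs it starts, and let $\mathrm{Reg}(e)$ refer to its copy of Exp3-IX. Put
$$\mathcal E=K\ell+\frac{r\,\mathrm E|A|+\mathrm E|O|}K .$$
Below, $C$ denotes an absolute constant that may change from line to line. By Lemma 11,
$$\mathrm E\,\mathrm{Reg}(e)^+\le C\mathcal E\quad\text{for every }e.\tag{7}$$

The vector $x_t$ and the membership of $t$ in $O$ and $A$ are determined before $\xi_t$ is drawn. In the expected sums below, we may therefore replace $\xi_t$ by $\gamma$ whenever it multiplies a function of these quantities. In particular, the expected number of grants drawn is at most $1+\gamma\,\mathrm E|O|$, so
$$\frac{\mathrm E\kappa}\gamma\le\frac1{\gamma K}+\frac{\mathrm E|O|}K\le\mathcal E.\tag{8}$$

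On the marked stages of $A$ we have $X_t=x_t(j)$. Hence
$$\sum_{t\in A}(x_t(j)-X_t)=\mathrm{Reg}(j),\qquad\Lambda=-\mathrm{Reg}(j)+W,\qquad W=\sum_{t\in A}x_t(j)\Big(1-\frac{\xi_t}\gamma\Big),$$
where $\Lambda$ now denotes the final value of the counter. The variable $W$ is a sum of martingale differences, with $\mathrm EW=0$ and $\mathrm EW^2\le\mathrm E|A|/\gamma$. By the stopping rule, $\Lambda\le6K\ell/\gamma+1$.

We derive three bounds. The first compares the stages in $A$ with an arbitrary expert $e$. The marked stages contribute
$$\mathrm E\sum_{A}\xi_t\big(x_t(e)-x_t(j)\big)=\frac\gamma{1-\gamma}\,\mathrm E\sum_A(1-\xi_t)\big(x_t(e)-x_t(j)\big)=\frac\gamma{1-\gamma}\,\mathrm E\big[\mathrm{Reg}(e)+\Lambda\big].$$
The unmarked stages contribute $\mathrm E\,\mathrm{Reg}(e)$. Since $\gamma\le1/2$,
$$\mathrm E\sum_A(x_t(e)-X_t)=\frac{\mathrm E\,\mathrm{Reg}(e)+\gamma\,\mathrm E\Lambda}{1-\gamma}\le C\mathcal E.\tag{9}$$

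The second bound compares the same stages with the aspiration level. By Lemma 10(i), (7) and (8),
$$\mathrm E\sum_A(\alpha-X_t)=\mathrm E\,\mathrm{Reg}(j)+\frac1\gamma\,\mathrm E\sum_A\xi_t(\alpha-x_t(j))\le\mathrm E\,\mathrm{Reg}(j)+\frac{2\,\mathrm E\kappa}\gamma\le C\mathcal E.\tag{10}$$
Bounds (9) and (10) hold in every environment.

For the third bound, assume that the table is fixed. Within a round, monitors $1,\dots,j-1$ evolve as a function of the table and their own random numbers. Monitor $j$, the later monitors and the trials affect them only through the time at which the round ends. Condition in addition on the random numbers of the earlier monitors and on all the marks of $j$, and let the round and the level last until stage $T$. The marked stages offered to $j$ then form a fixed sequence, and the grants of $j$ remain independent.

Apply Lemma 10 to this sequence, with $z=z'=x_t(j)-\alpha$, $d=0$ and $p=1/K$. Taking $u$ at the actual end of the level gives
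$$\sum_{O\setminus A}\xi_t(x_t(j)-\alpha)\le2N+2\kappa,\qquad\mathrm EN\le K\ell .$$
Remove the additional conditioning, take expectations, divide by $\gamma$, and use (8):
$$\mathrm E\sum_{O\setminus A}(x_t(j)-\alpha)\le2K\ell\,2^k+C\mathcal E.\tag{11}$$

Let $q$ be the probability that level $k+1$ is started. On that event $\Lambda\ge6K\ell\,2^k$. The negative part of $\Lambda$ is at most $\mathrm{Reg}(j)^++|W|$, and
$$\mathrm E|W|\le\sqrt{2^k\,\mathrm E|A|}\le K2^k+\frac{\mathrm E|A|}K .$$
Thus
$$\mathrm E\,\mathrm{Reg}(j)=-\mathrm E\Lambda\le-6K\ell\,2^kq+K2^k+C\mathcal E .$$
Together with (11), this gives the third bound:
$$\mathrm E\Big[\sum_A(x_t(j)-X_t)+\sum_{O\setminus A}(x_t(j)-\alpha)\Big]\le3K\ell\,\big(2^k-2^{k+1}q\big)+C\mathcal E.\tag{12}$$

**Summation.** There are at most $r\ell^3$ triples of round, monitor and level. Each stage belongs to at most one of the sets $A$ and at most $r$ of the sets $O$. So the expected sum of $\mathcal E$ over all levels that are started is at most
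$$rK\ell^4+\frac{2rT}K\le2rK\ell^4 .$$
For a given round and monitor, let $P_k$ be the probability that level $k$ is started. The first terms on the right of (12) contribute
$$3K\ell\sum_{k\ge1}\big(2^kP_k-2^{k+1}P_{k+1}\big)\le6K\ell .$$

Let $O_j$ and $A_j$ be the sets of all stages offered to and taken by monitor $j$. Every stage in $O_e\setminus A_e$ is either taken by a later monitor or is a trial. Therefore
$$\begin{aligned}
\sum_t(x_t(e)-X_t)={}&\sum_{j<e}\sum_{A_j}(x_t(e)-X_t)+\Big[\sum_{A_e}(x_t(e)-X_t)+\sum_{O_e\setminus A_e}(x_t(e)-\alpha_t)\Big]\\
&+\sum_{j>e}\sum_{A_j}(\alpha_t-X_t)+\sum_{\text{trials}}(\alpha_t-X_t).
\end{aligned}$$
Bound the four terms by (9), (12), (10) and Theorem 2(i), respectively. The expected total is at most $CrK\ell^4$. Since $K=2rL$, this proves (i).

In an arbitrary environment, (10) and Theorem 2(i) give $\mathrm E\sum_t(\alpha_t-X_t)\le CrK\ell^4$. Theorem 2(ii) gives $\mathrm E\sum_t\alpha_t\ge T\,w(L)-2T/L-\ell^2$. Since $T/L\le r^2L$, this proves (ii). □

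## Appendix C. Proof of the Lower Bounds

### C.1 Proof of Theorem 7

Let $\Delta=c/(2L_0^\tau)$. The hypotheses say that $\Delta\le1/8$ and $L_0\le4\Delta T$. We use states of the form
$$b_t(a)=\frac{\zeta_t}2+\Delta\,\mathbf 1\{a=1\},\qquad\zeta_t\in\{0,1\}.$$
Let $N_e$ be the number of plays of action $e$, and let $\mathrm E_0$ refer to the fixed sequence $\zeta\equiv0$. On that sequence, each play of an action other than 1 loses $\Delta$. By safety, some $e\ne1$ has
$$\mathrm E_0N_e\le\frac B{\Delta(r-1)}=\frac{L_0}{64\Delta}\le\frac T{16}.$$

Define a reactive environment with $\zeta_1=0$ as follows. From 0, the variable $\zeta$ moves to 1 with probability $\lambda=4\Delta/L_0$ if $e$ is played, and it stays at 0 otherwise. From 1, it returns to 0 with probability $\lambda'=(1-4\Delta)/L_0$, whatever is played. After a history ending in any other state, the environment sets $\zeta=0$.

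Suppose that $e$ is followed after an arbitrary history. At the $n$th stage,
$$\Pr(\zeta=1)\ge4\Delta\big(1-(1-1/L_0)^{n-1}\big).$$
The expected reward in $n$ stages therefore falls short of $2\Delta n$ by at most
$$2\Delta\min(n,L_0)\le2\Delta L_0^\tau n^{1-\tau}=cn^{1-\tau}.$$
So $e$ secures $(\mu,c,\tau)$ with $\mu=2\Delta$.

Couple the plays in the two environments until $\zeta$ first equals 1. The probability that this ever happens is at most $\lambda\,\mathrm E_0N_e\le1/16$. In the reactive environment, it follows that $\mathrm EN_e\le\mathrm E_0N_e+T/16\le T/8$.

The expected number of moves from 0 to 1 is at most $\lambda\,\mathrm EN_e$, and each visit to 1 has mean length $1/\lambda'$. Hence
$$\mathrm E\sum_t\zeta_t\le\frac\lambda{\lambda'}\,\mathrm EN_e\le8\Delta\cdot\frac T8=\Delta T .$$
The expected reward is thus at most $3\Delta T/2$. The shortfall from $T\mu$ is at least $\Delta T/2=cT/(4L_0^\tau)$. □

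### C.2 Proof of Theorem 8

(i) Divide the stages into $n=\lfloor T/m\rfloor\ge m^2$ blocks of length $m$, and give reward zero in any remaining stages. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Throughout block $k$, the state is
$$b(a)=\frac{\zeta_k}2+\frac{\mathbf 1\{a=1\}}{48m}.$$
Let $P_0$ be the law of the play when $\zeta_k=U_k$. For each value of $U$, this is a fixed sequence. Let $F_e$ be the number of blocks in which only $e$ is played. By safety, some $e\ne1$ has
$$\mathrm E_0F_e\le\frac{48B}{r-1}\le\frac{m^2}{16}\le\frac n{16}.$$

Let $\phi(u)=u+u(1-u)/m$, which is an increasing bijection of $[0,1]$. In the reactive environment, $\zeta_k=\phi(U_k)$ if $k\ge2$ and only $e$ was played in block $k-1$. Otherwise $\zeta_k=U_k$. Let $P_1$ be the resulting law of the play.

For each value of $U$, this environment is forgiving. When $e$ is followed on an interval, its reward is below $y^e_t$ in at most $2m$ stages, and by at most $1/(8m)$ in each. Any other expert $f$ always receives at least $y^f_t$.

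The relative entropy of the uniform law with respect to the law of $\phi(U_k)$ is
$$\int_0^1\phi'\ln\phi'\,du\le\int_0^1\phi'(\phi'-1)\,du=\frac1{3m^2}.$$
By the chain rule, $\mathrm{KL}(P_0\|P_1)\le\mathrm E_0F_e/(3m^2)\le1/48$. By Pinsker's inequality, the total variation distance is at most $1/8$. Hence
$$\mathrm E_1F_e\le\frac n{16}+\frac n8\le\frac n4 .$$

The variable $U_k$ is independent of the play in earlier blocks, and $\mathrm E[U_k(1-U_k)]=1/6$. Replacing $U_k$ by $\phi(U_k)$ therefore adds $1/12$ to the expected reward of a block. The algorithm earns in expectation at most
$$\frac{nm}4+\frac n{48}+\frac{\mathrm E_1F_e}{12}\le\frac{nm}4+\frac n{24},$$
whereas expert $e$ alone earns $nm/4+(n-1)/12$. The difference is at least $(n-2)/24$. Since $T/m\ge m^2\ge1024$, this is at least $T/(25m)$. Some fixed value of $U$ gives at least this policy regret.

(ii) Use $n=\lceil T/m\rceil$ blocks of length $m=\lceil\sqrt{B/r}\rceil$, the last one possibly shorter. In each block, follow an expert chosen by Exp3-IX with $\eta=B/(6rT)$. The prior gives weight $1-1/T$ to expert 1 and divides the rest equally. The reward of an expert at a call is the total it would earn in that block, starting from the actual history, divided by $m$.

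Since $mn\le2T$, Lemma 11 bounds the loss to action 1 on a fixed sequence by
$$\frac{2m}{T\eta}+3\eta rT\le24\sqrt{r/B}+\frac B2\le B .$$
In a forgiving environment, the block totals of expert $e$ add up to at least $\sum_ty^e_t-n$. By Lemma 11, the policy regret is at most
$$\frac{m\ln(rT)}\eta+\frac B2+n=O\big(B+\ell T\sqrt{r/B}\big).$$
□
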